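\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{PP}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\PBP}{P_{\mathrm{BP}}}

\begin{document}
\title{The Iteration Complexity of ADMM LP Decoding\\ on the Erasure Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Alternating Direction Method of Multipliers (ADMM) turns linear programming (LP) decoding into a message-passing algorithm. In the experiments of Barman, Liu, Draper and Recht it needs roughly a constant multiple of the iterations of belief propagation (BP). We show that on the binary erasure channel, where LP and BP decoding correct the same patterns, the two iteration counts can be exponentially far apart on typical noise.

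Our main result concerns irregular LDPC ensembles in the limit of large block length, with ADMM started from the all-$1/2$ vector. To attain bit-error rate $\eps$ at a design rate within $\eps$ of capacity, ADMM needs $\exp(\Omega(\eps^{-1/2}))$ iterations, for every degree distribution and every choice of the penalty and relaxation parameters. This is tight. We give an ensemble for which $\exp(O(\eps^{-1/2}))$ iterations suffice, and for which BP needs only $O(\eps^{-1}\log\eps^{-1})$. The lower bound comes from a generalization of stopping sets, which we call stopping chains.

The same tool applies at fixed rates. From the same start, a regular spatially coupled ensemble needs a number of iterations exponential in the chain length to decode above the uncoupled BP threshold. Finally, at every rate below capacity there are bounded-degree codes of length $N$ that BP decodes with high probability and on which ADMM needs $\exp(\Omega(N/\log N))$ iterations. This last bound also holds for the all-zeros start of the original algorithm.
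\end{abstract}

\section{Introduction}

LP decoding of low-density parity-check (LDPC) codes was introduced by Feldman, Wainwright and Karger~\cite{FWK}. Barman, Liu, Draper and Recht~\cite{BLDR} made it practical at large block lengths by solving the LP with ADMM. Each iteration of their decoder averages at the variable nodes and projects onto the parity polytope at the check nodes. They show that $O(1/\delta)$ iterations bring the objective within $N\delta$ of its optimum, where $N$ is the block length. They also observe, for $(3,6)$-regular codes on the binary symmetric channel, that ADMM and BP have iteration counts in a roughly constant ratio.

The projection has since been accelerated~\cite{ZS,ZHK}, and an iteration now takes time linear in the number of edges. Any further asymptotic improvement must therefore come from the number of iterations. Here the guarantee of~\cite{BLDR} says less than one would like, because a point of nearly optimal cost can be far from the codeword. We ask whether the guarantee can be strengthened to match the observation. When LP decoding succeeds, does ADMM typically find the codeword about as fast as BP?

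The binary erasure channel (BEC) is the natural test. On this channel LP and BP decoding succeed on exactly the same erasure patterns~\cite{FWK}. Hence LP decoding achieves capacity, and any difference between ADMM and BP is due to the solver and not to the relaxation.

The answer is negative. We prove three results for ADMM started from the all-$1/2$ vector, the codeword-independent initialization used by Liu and Draper~\cite{LD}. The first two are in the usual limit of infinite block length.
\begin{itemize}
\item The least number of iterations with which a standard irregular ensemble attains bit-error rate $\eps$, at a design rate within $\eps$ of capacity, is $\exp(\Theta(\eps^{-1/2}))$ (Theorem~\ref{thm:gap}). Equivalently, the best gap attainable in $T$ iterations is $\Theta(1/\log^2T)$. BP attains $O(\log T/T)$.
\item A regular spatially coupled ensemble with chain length $L$ and coupling width $w$ needs $\exp(\Omega(L/w))$ iterations at any erasure probability above the uncoupled BP threshold (Theorem~\ref{thm:coupled}).
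\item At every rate below capacity there are bounded-degree codes on which, with high probability, LP decoding succeeds and ADMM needs $\exp(\Omega(N/\log N))$ iterations (Theorem~\ref{thm:finite}).
\end{itemize}
In each lower bound the offending estimates are exactly equal to $1/2$, so rounding and early termination do not help. The algorithm printed in~\cite{BLDR} starts from the all-zeros vector instead. Theorem~\ref{thm:finite} covers that start too. For irregular ensembles we prove a weaker statement about it, which concerns the distance to the codeword (Proposition~\ref{prop:zero}).

Iteration counts near capacity have been studied before for BP. Khandekar and McEliece~\cite{KM} conjectured that they scale as $1/\eps$. Sason and Wiechman~\cite{SW} proved this lower bound for ensembles with a positive fraction of degree-two variables, by fitting triangles between the two density evolution curves and applying the area theorem~\cite{AKB}. Our Lemma~\ref{lem:area} follows their plan, with tangent lines in place of the BP staircase. Bazzi, Ghazi and Urbanke~\cite{BGU} showed that on the binary symmetric channel certain coupled ensembles have the same LP threshold as their tail-biting versions. That is a limitation of the LP, whereas on the BEC the LP does gain from coupling. In optimization, designed instances on which ADMM converges slowly are known; see, e.g.,~\cite{DY,CSYZZ}. We know of no earlier superpolynomial lower bound for ADMM decoding of random channel outputs.

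Section~\ref{sec:background} fixes notation. Section~\ref{sec:chains} introduces stopping chains and proves a deterministic bound that holds for every code. Section~\ref{sec:gap} determines the gap to capacity, and Section~\ref{sec:fixed} treats fixed rates. We conclude in Section~\ref{sec:conclusion}. The all-zeros start is handled in the appendix.

\section{Background}\label{sec:background}

Consider a binary code with an $M\times N$ parity-check matrix. Bit $i$ has degree $d_i\ge1$, and the Tanner graph has $n_e$ edges. The matrix $P_j$ selects the bits of check $j$, and $P$ is the $n_e\times N$ matrix obtained by stacking the $P_j$. A vector $v\in\mathbb R^{n_e}$ has blocks $v_j$ and entries $v_{ji}$.

The parity polytope $\PP$ is the convex hull of the binary vectors of even weight; its dimension will be clear from context. A point $z$ of the unit cube lies in $\PP$ if and only if its $\ell_1$ distance from every binary vector of odd weight is at least one~\cite{Jer,FWK}. We use two consequences.
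\begin{itemize}
\item[(P1)] If $z$ is in the cube and $\sum_i\min(z_i,1-z_i)\ge1$, then $z\in\PP$.
\item[(P2)] Let $c$ have even weight. Every $z\in\PP$ satisfies $|z_i-c_i|\le\sum_{i'\ne i}|z_{i'}-c_{i'}|$ for all $i$. For a point of the cube with $\|z-c\|_\infty\le2/3$, these inequalities imply $z\in\PP$.
\end{itemize}

A codeword $c$ is sent, and each bit is erased independently with probability $p\in(0,1)$. Let $E$ be the erased set. The log-likelihood ratios are $0$ on $E$ and $\pm\infty$ elsewhere. The decoding LP thus asks for a point $x$ that agrees with $c$ outside $E$ and has $P_jx\in\PP$ for all $j$. It succeeds when $c$ is the only such point.

We write the decoder of~\cite[Algorithm~1]{BLDR} in terms of the vector $v$ that is projected:
\begin{align}
z^t_j&=\Pi_{\PP}(v^t_j),\qquad u^t=v^t-z^t,\label{eq:z}\\
x_i^{t+1}&=\begin{cases}\Pi_{[0,1]}\Big(\frac1{d_i}\sum_{j\ni i}(z^t_{ji}-u^t_{ji})\Big)&i\in E,\\ c_i&i\notin E,\end{cases}\label{eq:x}\\
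r^t&=Px^{t+1}-z^t,\qquad v^{t+1}=v^t+\alpha r^t.\label{eq:v}
\end{align}
Here $\Pi$ is Euclidean projection, the $z_j$ are the replicas, and $u$ is the vector of Lagrange multipliers divided by the penalty parameter. On the BEC the penalty parameter drops out of the updates. The relaxation parameter is $\alpha\in(0,2]$; the value $\alpha=1$ gives plain ADMM.

The \emph{unbiased start} sets every entry of $v^0$ to $1/2$. At checks of degree at least two this means $z^0=1/2$ and $u^0=0$, as in~\cite{LD}. The \emph{zero start} is $v^0=0$ with $\alpha=1$, as in~\cite{BLDR}. We use the unbiased start unless we say otherwise. By reflection symmetry, the errors $|x_i^t-c_i|$ then do not depend on $c$.

Bit $i$ is \emph{in error} at time $T$ if $|x^T_i-c_i|\ge1/2$. An erased bit is \emph{undecided} at time $T$ if $x_i^t=1/2$ for all $1\le t\le T$. Undecided bits count as errors; a coin flip would correct half of them on average.

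An ensemble is specified by edge-perspective degree polynomials $(\lambda,\rho)$ and consists of the Tanner graphs with these degrees and no parallel edges. Its design rate is $1-M/N=1-\int_0^1\rho/\int_0^1\lambda$. As $N\to\infty$, neighborhoods of fixed radius converge in distribution to a random tree on which the incoming messages at a node are independent~\cite{RU}. We write $P_T$ for the limiting expected fraction of bits in error after $T$ iterations of ADMM. We write $\PBP$ for the fraction of bits left erased by BP, as first $N$ and then the number of rounds tend to infinity.

\section{Stopping chains and the dynamics of ADMM}\label{sec:chains}

In this section the code and the erased set are arbitrary. Section~\ref{sec:chaindef} defines stopping chains and states our bound. Section~\ref{sec:compare} compares ADMM with a run in which some parity constraints are dropped. Section~\ref{sec:chainproof} deduces the bound.

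\subsection{Introduction to stopping chains}\label{sec:chaindef}

For a set $D$ of bits, let $X(D)$ be the set of checks containing exactly one bit of $D$. Let $Y(D)$ be the set of checks containing at least three. Thus $D$ is a stopping set when $X(D)$ is empty.

\begin{definition}
A \emph{stopping chain} of depth $K\ge1$, with a set $Z$ of exceptional checks, is a sequence $E\supseteq D_0\supseteq D_1\supseteq\dots\supseteq D_K$ such that
\[
X(D_k)\subseteq Y(D_{k-1})\cup Z\qquad(1\le k\le K).
\]
\end{definition}

For intuition, suppose that $Z$ is empty. A check that resolves a first bit of $D_k$ must use two other bits of $D_{k-1}$. This costs BP nothing. In the LP, however, (P2) allows the errors in those two bits to add. An error of order $2^{-K}$ in $D_0$ is therefore consistent with the value $1/2$ on all of $D_K$. So the LP is badly conditioned. This alone does not prove that a given algorithm is slow, since the algorithm might avoid the bad points or might get all the signs right early. The following theorem shows that ADMM does neither.

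\begin{theorem}\label{thm:chain}
Let $D_0\supseteq\dots\supseteq D_K$ be a stopping chain with exceptional set $Z$. Run ADMM from the unbiased start with any $\alpha\in(0,2]$, and put
\[
F=48\,T^3\,(2^{-K}M+|Z|).
\]
\begin{itemize}
\item[(i)] All but at most $M-|Y(D_K)|+F$ erased bits are undecided at time $T$.
\item[(ii)] All but at most $M'+F$ bits of $D_K$ are undecided at time $T$, where $M'$ is the number of checks containing one or two bits of $D_K$.
\end{itemize}
\end{theorem}

\subsection{Comparing two runs}\label{sec:compare}

The first lemma is the standard inequality behind the convergence of ADMM~\cite{EB}. We keep a term that is usually discarded.

\begin{lemma}\label{lem:two}
Let $\tilde v,\tilde z,\tilde u,\tilde r$ be a second run of \eqref{eq:z}--\eqref{eq:v} on the same received word, in which some parity polytopes may be replaced by other closed convex sets. Then
\[
\|v^{t+1}-\tilde v^{t+1}\|^2\le\|v^t-\tilde v^t\|^2-\alpha(2-\alpha)\|r^t-\tilde r^t\|^2-2\alpha\ip{u^t-\tilde u^t}{z^t-\tilde z^t}.
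\]
\end{lemma}
\begin{proof}
In both runs $Px^{t+1}=z^t+r^t$ is the projection of $z^t-u^t$ onto the convex set
\[
\mathcal W=\{Px: x\in[0,1]^N,\ x_i=c_i\text{ for }i\notin E\}.
\]
Write $\delta$ for the difference between the runs at time $t$. Adding the optimality conditions of the two projections gives $\ip{\delta u+\delta r}{\delta z+\delta r}\le0$. Since $\delta v=\delta z+\delta u$, this says that $\ip{\delta r}{\delta v}\le-\|\delta r\|^2-\ip{\delta u}{\delta z}$. Now expand $\|\delta v+\alpha\,\delta r\|^2$.
\end{proof}

We measure how much check $j$ relies on its parity constraint at time $t$ by
\[
\beta_j^t=\max_{y\text{ in the cube}}\ip{u_j^t}{y}-\max_{y\in\PP}\ip{u_j^t}{y}.
\]
Flipping any one coordinate of a vertex changes its parity, so
\begin{equation}\label{eq:beta}
0\le\beta_j^t\le\min_i|u^t_{ji}|.
\end{equation}
The \emph{load} of a set $S$ of checks up to time $t$ is $B_t(S)=\alpha\sum_{s<t}\sum_{j\in S}\beta_j^s$.

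\begin{lemma}[Load lemma]\label{lem:load}
For every $D\subseteq E$ and every $t$,
\[
\sum_{i\in D}\sum_{j\ni i}\big(v^t_{ji}-\tfrac12\big)^2+B_t(Y(D))\le B_t(X(D)).
\]
\end{lemma}
\begin{proof}
Let the second run have the unbiased start and use the cube in place of $\PP$ at the checks of $X(D)$. We claim that $\tilde v^s_{ji}=\tilde z^s_{ji}=1/2$ for all $s$ and all edges with $i\in D$. Suppose this holds for $\tilde v^s$. A check outside $X(D)$ that meets $D$ has two coordinates equal to $1/2$, so by (P1) its projection onto the cube already lies in $\PP$. Hence every check that meets $D$ projects onto the cube. On the edges at $D$ we get $\tilde z^s=1/2$ and $\tilde u^s=0$. Then $\tilde x^{s+1}=1/2$ on $D$, and $\tilde v$ does not change on these edges. This proves the claim.

Fix a time and a check $j$ containing $n_j$ bits of $D$. The point $z_j$ is feasible in the second run, so $\ip{\tilde u_j}{\tilde z_j-z_j}\ge0$. Therefore
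\[
\ip{u_j-\tilde u_j}{z_j-\tilde z_j}\ge\ip{u_j}{z_j-\tilde z_j}.
\]
Since $z_j$ maximizes $\ip{u_j}{\cdot}$ over $\PP$, the right side is nonnegative for $j\notin X(D)$. For every $j$, the claim and \eqref{eq:beta} also give
\[
\ip{u_j}{z_j-\tilde z_j}=\max_{y\text{ in the cube}}\ip{u_j}{y-\tilde z_j}-\beta_j\ge\frac12\sum_{i\in D,\ i\in j}|u_{ji}|-\beta_j\ge\Big(\frac{n_j}2-1\Big)\beta_j.
\]
This is at least $\beta_j/2$ on $Y(D)$ and at least $-\beta_j/2$ on $X(D)$. Summing Lemma~\ref{lem:two} over time yields $\|v^t-\tilde v^t\|^2\le B_t(X(D))-B_t(Y(D))$, and the lemma follows from the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:chain}}\label{sec:chainproof}

We first show that the load decays geometrically along the chain. The step is an instance of the hole-filling argument from elliptic regularity~\cite{Wid}. Put $y_k=B_T(Y(D_k))$. The set $X(D_k)$ is contained in $(Y(D_{k-1})\setminus Y(D_k))\cup Z$, so Lemma~\ref{lem:load} gives
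\[
y_k\le B_T(X(D_k))\le y_{k-1}-y_k+B_T(Z).
\]
By induction, $y_k\le2^{-k}y_0+B_T(Z)$. Each entry of $v$ moves by at most $2$ per iteration. Hence $|u^s_{ji}|\le2s+1/2$, and every check has load at most $2T^2$. It follows that
\[
B_T(X(D_K))\le y_{K-1}+B_T(Z)\le4T^2(2^{-K}M+|Z|)=\frac{F}{12T}.
\]
By Lemma~\ref{lem:load} again,
\begin{equation}\label{eq:small}
\sum_{i\in D_K}\sum_{j\ni i}\big(v^t_{ji}-\tfrac12\big)^2\le\frac F{12T}\qquad(t\le T).
\end{equation}

Call check $j$ \emph{active} at time $t$ if the projection of $v_j^t$ onto the cube is not in $\PP$. By (P1), any three coordinates of an active check have $\sum|v^t_{ji}-1/2|>1/2$, and so $\sum(v^t_{ji}-1/2)^2>1/12$. By \eqref{eq:small}, at most $F$ checks of $Y(D_K)$ are active at some time $t<T$.

Say that an erased bit $i$ is \emph{touched} at the first time $t$ at which $z^t_{ji}\ne1/2$ for some $j$, and assign one such check $j$ to it. Up to and including time $t$, the estimate $x_i$ and all entries of $v$ at $i$ equal $1/2$. Hence a bit that is not touched before time $T$ is undecided at time $T$. The assigned check has $v^t_{ji}=1/2\ne z^t_{ji}$, so it is active. By (P1), none of its other coordinates equals $1/2$. Consequently,
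\begin{equation}\label{eq:touch}
\text{all other erased bits of the assigned check were touched strictly earlier.}
\end{equation}
So the assignment is injective. At most $F$ bits touched before time $T$ are assigned to $Y(D_K)$. Counting the remaining checks gives (i) and (ii). \qed

\medskip
By \eqref{eq:touch} and induction, BP recovers within $T$ rounds every bit touched before time $T$. In particular, $P_T\ge\PBP$ for every ensemble.

\section{The gap to capacity}\label{sec:gap}

This section proves our main result.

\begin{theorem}\label{thm:gap}
For each $p\in(0,1)$ there is a constant $C$ such that the following hold for $0<\eps<1/C$, with ADMM run from the unbiased start.
\begin{itemize}
\item[(a)] Every ensemble of design rate at least $1-p-\eps$ has $P_T>\eps$ for all $\alpha\in(0,2]$ and all $T\le\exp(\eps^{-1/2}/C)$. If $\PBP\le\eps$, then in fact $P_T\ge p/3$.
\item[(b)] Some ensemble of design rate at least $1-p-\eps$ has $P_T\le\eps$ for all $\alpha\in(0,2)$ and all $T\ge\exp(C\eps^{-1/2})/(\alpha(2-\alpha))$. On this ensemble BP reaches erasure rate $\eps$ within $C\eps^{-1}\ln\eps^{-1}$ rounds.
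\end{itemize}
\end{theorem}

In Section~\ref{sec:de} we construct stopping chains by message passing. In Section~\ref{sec:lower} we show that near capacity they have depth $\Omega(\eps^{-1/2})$, which gives (a). In Section~\ref{sec:upper} we prove (b).

\subsection{Density evolution for stopping chains}\label{sec:de}

Messages take the values ``known'' and ``unknown''. As in BP, a bit sends ``known'' to a check if it was received or if another check sends it ``known''. At the end of stage $0$, all check messages are unknown. Stage $k\ge1$ consists of a prescribed positive number of rounds, each of which updates the checks and then the bits. During stage $k$ the checks use the following rule.
\begin{quote}
Check $j$ sends ``known'' to bit $i$ if all its other inputs are known, and at most one of them was unknown at the end of stage $k-1$.
\end{quote}
A known message stays known, and the first round of each stage is an ordinary round of BP. Let $D_k$ be the set of erased bits that have received no known message by the end of stage $k$; thus $D_0=E$. Let $Z$ be the set of checks at which one extra round of some stage $k\le K$ would change an outgoing message.

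\begin{lemma}\label{lem:stages}
The sets $D_0,\dots,D_K$ form a stopping chain with exceptional set $Z$. For $s\ge2$, a check contains exactly $s$ bits of $D_k$ if and only if it has exactly $s$ unknown inputs at the end of stage $k$. Moreover, $|E\setminus D_K|\le M-|Y(D_K)|$.
\end{lemma}
\begin{proof}
Bits of $D_k$ send only unknown messages at the end of stage $k$. If some bit $i$ sends ``unknown'' to $j$ at that time, then $j$ has sent nothing known to any $i'\ne i$. The message from $i'$ to $j$ is then unknown exactly when $i'\in D_k$. This proves the second claim.

Let $j\notin Z$ contain exactly one bit $i$ of $D_k$. By the above, all other inputs of $j$ are known. An extra round would still not inform $i$, so at least two of these inputs were unknown at the end of stage $k-1$. Together with $i$ they show that $j\in Y(D_{k-1})$.

Finally, assign to each bit of $E\setminus D_K$ a check that sends it its first known message. All other erased bits of this check were informed earlier. So the assignment is injective and avoids $Y(D_K)$.
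\end{proof}

In an ensemble, let $\xi_k$ be the limiting probability that a message from a bit is unknown at the end of stage $k$. Then $\xi_0=p$, and a round of stage $k$ acts by
\begin{equation}\label{eq:de}
\xi\mapsto p\,\lambda\big(1-g(\xi_{k-1},\xi)\big),\qquad g(\xi',\xi)=\rho(1-\xi')+\rho'(1-\xi')(\xi'-\xi).
\end{equation}
This is the BP recursion with the check curve $\rho(1-\xi)$ replaced by its tangent at $\xi_{k-1}$. The stages are a form of Strahler number, and the link between Strahler numbers and tangent (Newton) iterations is known from~\cite{EKL}.

Within a stage the message probabilities are monotone, and hence converge. By making stages $1,\dots,K$ long enough, in that order, we can make the limit of $\E|Z|/M$ as small as we like. We always make it smaller than $2^{-K}$. In Theorem~\ref{thm:chain} we then have, for large $N$,
\begin{equation}\label{eq:F}
\E F\le96\,T^3\,2^{-K}M.
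\end{equation}

\subsection{The lower bound}\label{sec:lower}

Near capacity the region between the two density evolution curves has small area. A tangent that advances by $h$ cuts off an area of order $h^3$. So $K$ equal stages that cross the region use an area of order $K^{-2}$. The next lemma makes this precise, with no assumption on the degrees.

\begin{lemma}\label{lem:area}
For $p\in(0,1)$ and $\phi>0$ there is $\kappa>0$ such that the following holds for all small $\eps$. If an ensemble has design rate at least $1-p-\eps$ and $\PBP\le\eps$, and $K=\lfloor\kappa\eps^{-1/2}\rfloor$, then $\lim\E|Y(D_K)|/M\ge1-\phi$.
\end{lemma}
\begin{proof}
Let $\Phi(b)=\sum_d\Phi_db^d$, where $\Phi_d$ is the fraction of checks of degree $d$. Then $M\Phi'=n_e\rho$. Let $\psi(\xi)$ be the length of the set $\{a\in[0,1]:p\lambda(1-a)>\xi\}$. This function is nonincreasing, vanishes on $[p,1]$, and satisfies $\psi(p\lambda(1-a))\le a$. Thus, if a round takes $\xi$ to $\xi^+=p\lambda(1-G(\xi))$ with $G$ nonincreasing, then $\psi\le G$ on $[\xi^+,\xi]$.

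Let $\xi_\infty\le\xi_K$ be the limit of the BP recursion. Applying the last observation to BP and to \eqref{eq:de} gives
\begin{equation}\label{eq:curves}
\psi(\xi)\le\rho(1-\xi)\ \text{ on }(\xi_\infty,1],\qquad\psi(\xi)\le g(\xi_{k-1},\xi)\ \text{ on }[\xi_k,\xi_{k-1}].
\end{equation}

We next bound the area between the curves. With $a_\infty=\rho(1-\xi_\infty)$,
\[
n_e\int_{\xi_\infty}^1\psi\ \ge\ n_e\int_0^{a_\infty}\big(p\lambda(1-a)-\xi_\infty\big)\,da=N(p-\PBP)-M\xi_\infty\Phi'(1-\xi_\infty).
\]
Also $n_e\int_{\xi_\infty}^1\rho(1-\xi)\,d\xi=M\Phi(1-\xi_\infty)$, and convexity gives $\Phi(b)+(1-b)\Phi'(b)\le1$. Hence
\begin{equation}\label{eq:area}
\frac{n_e}M\int_{\xi_\infty}^1\big(\rho(1-\xi)-\psi(\xi)\big)\,d\xi\le1-\frac{p-\eps}{p+\eps}\le\eps',\qquad\eps':=\frac{2\eps}p.
\end{equation}

Put $b_k=1-\xi_k$ and $h_k=b_k-b_{k-1}$. The interval $[p,1]$ contributes $\Phi(b_0)$ to \eqref{eq:area}. By \eqref{eq:curves}, the interval $[\xi_k,\xi_{k-1}]$ contributes at least
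\[
\Phi(b_k)-\Phi(b_{k-1})-\Phi'(b_{k-1})h_k-\tfrac12\Phi''(b_{k-1})h_k^2=\sum_d\Phi_dA_{k,d},
\]
where $A_{k,d}=b_k^d\Pr[\mathrm{Bin}(d,h_k/b_k)\ge3]$. The integrand in \eqref{eq:area} is nonnegative, so
\begin{equation}\label{eq:budget}
\Phi(b_0)+\sum_{k=1}^K\sum_d\Phi_dA_{k,d}\le\eps'.
\end{equation}

For $d\ge3$ we have $d\le5\lfloor d/3\rfloor$. Considering three disjoint groups of $\lfloor d/3\rfloor$ trials shows that
\[
\Pr[\mathrm{Bin}(d,\theta)\ge3]\ge\Big(\tfrac15\Pr[\mathrm{Bin}(d,\theta)\ge1]\Big)^3.
\]
Therefore $b_k^d-b_{k-1}^d=b_k^d\Pr[\mathrm{Bin}(d,h_k/b_k)\ge1]\le5A_{k,d}^{1/3}$. For the small degrees, \eqref{eq:budget} gives $\Phi_1+\Phi_2\le\eps'/(1-p)^2$. Summing over $k$ and $d$ with H\"older's inequality,
\[
\Phi(b_K)\le\eps'+\frac{\eps'}{(1-p)^2}+5\,(K^2\eps')^{1/3}.
\]

A check outside $Y(D_K)$ has at most two unknown inputs, so one of three disjoint groups of $\lfloor d/3\rfloor$ inputs is entirely known. Since $b_K\ge1-p$, the limiting fraction of such checks is at most
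\[
3\sum_d\Phi_d\,b_K^{\lfloor d/3\rfloor}\le3(1-p)^{-2/3}\,\Phi(b_K)^{1/3}.
\]
This is at most $\phi$ when $\kappa$ and $\eps$ are small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}(a)]
If $\PBP>\eps$, then $P_T\ge\PBP>\eps$. Otherwise apply Lemma~\ref{lem:area} with $\phi=1/4$. For $T^3\le2^K/384$, inequality \eqref{eq:F} gives $\E F\le M/4$. By Theorem~\ref{thm:chain}(i), the limiting fraction of undecided bits is at least $p-(p+\eps)/2\ge p/3>\eps$.
\end{proof}

\subsection{A matching construction}\label{sec:upper}

The residual $r^t$ decays polynomially in $t$. To bound the errors $|x_i^t-c_i|$ we must bound how much the residuals are amplified along the derivations that BP uses. We choose an ensemble in which this amplification is $\exp(O(\eps^{-1/2}))$ in mean square. Throughout this subsection, implied constants depend only on $p$.

\paragraph{The ensemble.}
We perturb Shokrollahi's right-regular construction~\cite{Sho}. Let $\eta=\eps/10$, let $m$ be least with $(1-p)^m\le\eps^2$, and let $\nu=1/(2m)$. Set
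\[
\rho(b)=\big(\eta+(1-\eta)b^m\big)^2.
\]
A small fraction of the checks thus have degree one. Expand $1-(1-y)^\nu=\sum_{l\ge1}\pi_ly^l$. The coefficients are positive and sum to one. Let $J$ be least with $\sum_{l\le J}\pi_l\ge p$. Define $p\lambda(y)$ by truncating the series at degree $J$ and reducing the last coefficient so that $\lambda(1)=1$. We have $\sum_{l>k}\pi_l=\prod_{l\le k}(1-\nu/l)$ and $e^{-2\nu/l}\le1-\nu/l\le e^{-\nu/l}$. It follows that
\[
(1-p)^{-m}/e\le J\le(1-p)^{-2m}=\eps^{-O(1)}.
\]
The full series has integral $1/(2m+1)$, so $p\int_0^1\lambda\ge1/(2m+1)-1/J$. Hence, for small $\eps$,
\[
\frac MN\le p\,\frac{1+4\eta+(2m+1)\eta^2}{1-(2m+1)/J}\le p+\eps.
\]

Let $a_t$ and $b_t$ now denote the probabilities that a check message and a bit message are known after $t$ rounds of ordinary BP. Thus $a_0=0$, $b_t=1-p\lambda(1-a_t)\ge a_t^\nu$ and $a_{t+1}=\rho(b_t)$. The numbers $w_t=b_t^m\in(0,1)$ therefore satisfy
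\begin{equation}\label{eq:w}
w_{t+1}-w_t\ge\eta(1-w_t).
\end{equation}
After $n=\lceil\eta^{-1}\ln(4/\eps)\rceil$ rounds, the fraction of bits still erased is at most $1-a_n\le2(1-\eta)^n\le\eps/2$. This proves the claim about BP.

\paragraph{A linear recursion.}
Put $q_t=\rho'(b_t)$ and $\ell_t=p\lambda'(1-a_{t-1})$. The amplification will obey the following system.

\begin{lemma}\label{lem:rec}
Let nonnegative sequences $\omega,\upsilon$ vanish for $t>n$ and satisfy, for $1\le t\le n$,
\[
\omega(t)\le A+\ell_t\upsilon(t),\qquad
\upsilon(t)\le A+q_t\,\omega(t+1)+\sum_{s>t}(q_s-q_{s-1})\,\omega(s+1).
\]
Then all their terms are at most $A\Gamma$, where $\Gamma=\exp(O(\eps^{-1/2}))$ does not depend on $A$.
\end{lemma}
\begin{proof}
The sequence $h_t=b_tq_t$ is increasing and lies between $\eps^{O(1)}$ and $2m$. We have $p\lambda'(1-a)\le\nu a^{\nu-1}$ and $b\rho'(b)\le2m\rho(b)$. So for $s\ge1$,
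\[
\ell_{s+1}\le\frac{\nu\,b_s}{\rho(b_{s-1})}\le\frac{b_s}{h_{s-1}},\qquad\text{that is,}\qquad q_s\ell_{s+1}\le\frac{h_s}{h_{s-1}}.
\]
Put $\kappa_s=1-q_{s-1}/q_s$ and $A'=2m(2m+1)A$. Substitute the first inequality of the lemma into the second and multiply by $h_{t-1}$. Backward induction then gives $h_{t-1}\upsilon(t)\le G(t)$, where $G(t)=0$ for $t>n$ and
\[
G(t)=G(t+1)+Q(t)\quad(t\le n),\qquad Q(t)=A'+\sum_{s>t}\kappa_sG(s+1).
\]
The sequence $G$ is nonincreasing, so $Q(t)\le Q(t+1)+\kappa_{t+1}G(t+1)$. Define
\[
\theta_t=\frac1n+\sqrt{\frac{\eta(1-w_t)}{w_{t+1}}},\qquad\Psi(t)=G(t)+\frac{Q(t)}{\theta_t}.
\]
Since $\theta_t$ is nonincreasing, for $t\le n$ we have
\[
\Psi(t)=G(t+1)+\frac{1+\theta_t}{\theta_t}\,Q(t)\le(1+\theta_t)\Big(1+\frac{\kappa_{t+1}}{\theta_t}\Big)\Psi(t+1).
\]

It remains to bound the product of these factors. Let $I_t=(w_{t+1}-w_t)/\sqrt{w_{t+1}(1-w_t)}$. Then
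\[
\sum_tI_t\le\int_0^1\frac{dw}{\sqrt{w(1-w)}}=\pi.
\]
By \eqref{eq:w}, $\theta_t\le1/n+I_t/\sqrt\eta$. The polynomial $\rho'$ has nonnegative coefficients and degree less than $2m$, so $q_t/q_{t+1}\ge(w_t/w_{t+1})^2$. Hence $\kappa_{t+1}\le2(w_{t+1}-w_t)/w_{t+1}$, and $\kappa_{t+1}/\theta_t\le2I_t/\sqrt\eta$. As $\Psi(n+1)\le nA'$, we conclude that $G(1)\le nA'\exp(1+3\pi/\sqrt\eta)$. The lemma follows because $h_0\ge\eps^{O(1)}$ and $\ell_t\le J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}(b)]
\emph{Step 1: the residual.} The vector $Pc$ is a fixed point of the iteration, and $\|v^0-Pc\|^2=n_e/4$. When both runs in Lemma~\ref{lem:two} use $\PP$, the inner product there is nonnegative. Comparison with the fixed point gives $\alpha(2-\alpha)\sum_t\|r^t\|^2\le n_e/4$. Comparison of the run with its own shift by one step shows that $\|r^t\|$ is nonincreasing. So $r=r^{T-1}$ satisfies
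\begin{equation}\label{eq:res}
\|r\|^2\le\frac{n_e}{4\alpha(2-\alpha)T}.
\end{equation}
Let $e_i=|x_i^T-c_i|$, which vanishes outside $E$. Applying (P2) to $z_j^{T-1}$ gives, for each bit $i$ of check $j$,
\begin{equation}\label{eq:err}
e_i\le\|r_j\|_1+\sum_{i'\in j,\ i'\ne i}e_{i'}.
\end{equation}

\emph{Step 2: unrolling.} Let $\tau_{j\to i}$ and $\tau_{i\to j}$ be the rounds in which the BP messages become known. Then $\tau_{j\to i}=1+\max_{i'\ne i}\tau_{i'\to j}$, where an empty maximum is $0$. Also $\tau_{i\to j}=\min_{j'\ne j}\tau_{j'\to i}$ for erased $i$, and $\tau_{i\to j}=0$ otherwise.

Let $E'$ be the set of erased bits that BP recovers within $n$ rounds. For $i\in E'$, apply \eqref{eq:err} with a check $j$ that minimizes $\tau_{j\to i}$. For each erased $i'$ on the right side, apply \eqref{eq:err} with a check $j'\ne j$ that minimizes $\tau_{j'\to i'}$, and continue in this way. The times strictly decrease, so the process ends. It bounds $e_i$ by a sum of terms $\|r_j\|_1$.

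To count how often an edge is used, define quantities that vanish for $t>n$ and otherwise satisfy
\begin{align*}
W_{j\to i}(t)&=\mathbf 1[i\in E]\Big(1+\sum_{j'\ni i,\ j'\ne j}\mathbf 1\big[\tau_{j''\to i}\ge t\text{ for all }j''\ne j,j'\big]\,U_{i\to j'}(t)\Big),\\
U_{i\to j}(t)&=\sum_{i'\in j,\ i'\ne i}W_{j\to i'}\Big(1+\max\big(t,\max_{i''\ne i,i'}\tau_{i''\to j}\big)\Big).
\end{align*}
Each use of \eqref{eq:err} with the pair $(j,i)$ is determined by the path from that pair to the bit at which the unrolling began. Every such path is counted by $W_{j\to i}(\tau_{j\to i})$. Check degrees are at most $2m+1$, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\sum_{i\in E'}e_i\le\sum_{(j,i)}W_{j\to i}(\tau_{j\to i})\|r_j\|_1\le(2m+1)\,\|r\|\Big(\sum_{(j,i)}\sum_{t=1}^nW_{j\to i}(t)^2\Big)^{1/2}.
\end{equation}

\emph{Step 3: moments.} For fixed $t$, the quantities $W$ and $U$ are bounded functions of neighborhoods of fixed radius. We may thus compute their moments on the limiting tree. There each depends only on the subtree into which its edge points. In each summand above, the indicator or the time argument depends only on the other subtrees.

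In the recursion for $W$, the expected number of indices $j'$ for which both indicators equal one is $\ell_t$. In the recursion for $U$, the expected number of $i'$ with $\max_{i''\ne i,i'}\tau_{i''\to j}\le s$ is $q_s$. Hence $\omega(t)=\E W(t)$ and $\upsilon(t)=\E U(t)$ satisfy Lemma~\ref{lem:rec} with $A=1$, and they are at most $\Gamma$.

Now square both recursions. The squares of the individual summands reproduce the same linear system for the second moments. In $W^2$, drop the indicators from the other terms. By independence their total expectation is at most $(1+J\Gamma)^2$. In $U^2$, bound each factor of a cross term by $\sum_{s\le n}W_{j\to i'}(s)$. These sums are independent for distinct $i'$, so the cross terms contribute at most $(2mn\Gamma)^2$. Lemma~\ref{lem:rec} now gives $\E W(t)^2\le\Gamma'$, where
\[
\Gamma'=\big((1+J\Gamma)^2+(2mn\Gamma)^2\big)\Gamma=\exp(O(\eps^{-1/2})).
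\]

A bit in error has $e_i\ge1/2$, and $n_e\le(2m+1)N$. Combining \eqref{eq:res} and \eqref{eq:cs} with Jensen's inequality,
\[
P_T\le\frac\eps2+(2m+1)^2\sqrt{\frac{n\,\Gamma'}{\alpha(2-\alpha)T}}.
\]
This is at most $\eps$ for the stated values of $T$.
\end{proof}

\section{Decoding time at a fixed rate}\label{sec:fixed}

Stopping chains can be deep even far from capacity. In Section~\ref{sec:coupled} we show this for spatially coupled ensembles. In Section~\ref{sec:finite} we construct codes in which the depth is nearly linear in the block length.

\subsection{Spatially coupled ensembles}\label{sec:coupled}

We use the $(d_v,d_c,L,w)$ ensemble of Kudekar, Richardson and Urbanke~\cite{KRU}, with bits at positions $1,\dots,L$. In its limiting tree, each edge of a bit at position $s$ leads to a check at an independent uniform position in $s,\dots,s+w-1$. Each edge of a check at position $s$ leads to a bit at an independent uniform position in $s-w+1,\dots,s$. Bits outside $1,\dots,L$ are absent from the code; in density evolution they count as known.

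As $L\to\infty$ and then $w\to\infty$, the BP threshold of this ensemble tends to the maximum a posteriori threshold of the uncoupled ensemble~\cite{KRU}. For $(3,6)$-regular codes, coupling thus raises the threshold from about $0.429$ to about $0.488$. ADMM needs exponential time to realize any of this gain.

\begin{theorem}\label{thm:coupled}
Let $d_c>d_v\ge3$, and let $p<1$ exceed the BP threshold of the uncoupled $(d_v,d_c)$-regular ensemble. There is a constant $C=C(d_v,d_c,p)$ such that, if $L/w\ge C$, then ADMM with the unbiased start has $P_T\ge1/C$ for all $\alpha\in(0,2]$ and all $T\le\exp(L/(Cw))$.
\end{theorem}
\begin{proof}
Let $\lambda(y)=y^{d_v-1}$, $\rho(b)=b^{d_c-1}$ and $f(\xi)=p\lambda(1-\rho(1-\xi))$. By assumption $f(\xi)>\xi$ for some $\xi>0$, and $f(p)<p$. Let $\xi_*\in(0,p)$ be the largest fixed point of $f$, and put $y_*=1-\rho(1-\xi_*)$. The function
\[
\frac{\xi f'(\xi)}{f(\xi)}=\frac{(d_v-1)(d_c-1)}{\sum_{l=0}^{d_c-2}(1-\xi)^{-l}}
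\]
is decreasing. It is below one somewhere in $(0,\xi_*)$, because $f(\xi)/\xi$ must decrease to one. Hence $\kappa=f'(\xi_*)$ lies in $(0,1)$.

Run the stages of Section~\ref{sec:de}. Let $\xi_{k,s}$ be the probability that a bit at position $s$ sends ``unknown'' at the end of stage $k$, and let $\delta_{k,s}=(\xi_*-\xi_{k,s})_+$. For $\xi\le\xi'$ we have
\[
g(\xi',\xi)\le\rho(1-\xi_*)+\rho'(1-\xi_*)(\xi_*-\xi)_++\rho''(1)(\xi_*-\xi')_+.
\]
Indeed, for $\xi\ge\xi_*$ this follows from $g(\xi',\xi)\le\rho(1-\xi)$. For $\xi<\xi_*$ it follows by comparison with $g(\xi_*,\xi)$, since $-\rho''(1)\le\partial g/\partial\xi'\le0$. Combining this bound with the convexity of $\lambda$ gives, for $1\le s\le L$,
\[
\delta_{k,s}\le\kappa\max_{|s'-s|<w}\delta_{k,s'}+C_0\max_{|s'-s|<w}\delta_{k-1,s'},
\]
where $C_0$ is a constant. Let $d(s)$ be the distance from $s$ to the complement of $\{1,\dots,L\}$, and put $m_k=\max_s\delta_{k,s}\,\kappa^{-d(s)/(2w)}$. Then $m_0\le1$ and
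\[
m_k\le\max\big(1,\ \kappa^{1/2}m_k+C_0\kappa^{-1/2}m_{k-1}\big).
\]
So $m_k\le C_1^k$ for a constant $C_1$.

Fix a small $\phi>0$. We can choose $K=\Theta(L/w)$ so that $\delta_{k,s}\le2^{-K}$ whenever $k\le K$ and $d(s)\ge\phi L$. In the other direction, each stage includes a round of BP. So $\xi_{k,s}$ is at most the $k$th iterate of $f$ at $p$, which tends to $\xi_*$. Thus, as $L/w\to\infty$, both $\xi_{K-1,s}$ and $\xi_{K,s}$ tend to $\xi_*$ uniformly over $d(s)\ge\phi L$.

We now apply Theorem~\ref{thm:chain}(ii). At positions with $d(s)\ge2\phi L$, Lemma~\ref{lem:stages} gives the following counts per bit, up to errors that vanish as $L/w\to\infty$. The set $D_K$ has density $\xi_*y_*$. The checks outside $Z$ containing one bit of $D_K$ have density zero, since one of their inputs changed during stage $K$. The checks containing two bits of $D_K$ have density
\[
\frac{d_v}2\,\xi_*^2\,\rho'(1-\xi_*)=\frac{d_v\,\kappa}{2(d_v-1)}\,\xi_*y_*\le\frac34\,\xi_*y_*.
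\]
The other positions hold $O(\phi N)$ bits and checks. For $T\le2^{K/4}$, both $\E|Z|/N$ and $\E F/N$ vanish as $L/w\to\infty$, by \eqref{eq:F}. So $P_T\ge\xi_*y_*/5$ when $\phi$ is small and $L/w$ is large.
\end{proof}

\subsection{A finite-length lower bound}\label{sec:finite}

\begin{theorem}\label{thm:finite}
Fix $p\in(0,1)$, a rate $0<R<1-p$, and $\delta>0$. There are a constant $C$ and an infinite family of codes, of rate at least $R$ and with all degrees at most $C$, with the following property. Let $T=\lfloor\exp(N/(C\ln N))\rfloor$. With probability $1-o(1)$ over the erasures, for every transmitted codeword:
\begin{itemize}
\item[(i)] BP, and hence LP decoding, recovers the codeword.
\item[(ii)] With the unbiased start and any $\alpha\in(0,2]$, all but $\delta N$ erased bits are undecided at time $T$.
\item[(iii)] With the zero start, at each time $t\le T$ all but $\delta N$ erased bits have $x_i^t<1/2$.
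\end{itemize}
\end{theorem}

In case (iii), rounding sets almost every erased bit to zero, whatever codeword was sent.

\begin{proof}[Proof of (i) and (ii)]
\emph{The code.} We start from $m\times n$ parity-check matrices $H_0$ with $m\le(1-R)n$ and all degrees at most a constant $\Delta$, on which BP fails with probability $e^{-\Omega(n)}$. Such matrices exist. Take an ensemble of design rate above $R$ and BP threshold above $p$~\cite{LMSS}. For any $\zeta>0$, the concentration theorem~\cite{RU} gives a member on which BP leaves at most $\zeta n$ erasures, except with probability $e^{-\Omega(n)}$. Append the rows of an expander code of rate close to one~\cite{SS}. For small $\zeta$ it has no nonempty stopping set of size at most $\zeta n$. A correctable pattern has at most $m$ erasures, so $m\ge pn/2$.

Choose $\phi,\sigma\in(0,1/4)$ with
\begin{equation}\label{eq:consts}
\phi\Delta\le p/4,\qquad\frac{129}p\big(\sigma^2+\phi(\Delta+2)\big)<\delta.
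\end{equation}
Then choose an integer $q\ge\Delta$ with $pq/4\ge1/\sigma$ and $e^{-pq/16}\le\phi/2$, and let $q$ divide $n$.

The code has blocks $0,\dots,L-1$ of $n$ bits, each with its own copy of the checks of $H_0$. Here $L=\lceil e^{\kappa n}\rceil$ for a small constant $\kappa>0$, so $L=\Theta(N/\ln N)$. Partition each block into groups of $q$ bits, independently and uniformly at random. For $k\ge1$, assign the checks of block $k$ as evenly as possible to the groups of block $k-1$, and add to each check all the bits of its group. Each group receives between $pq/4$ and $q$ checks.

Once block $k-1$ is known, block $k$ is a coset of the code of $H_0$. So BP decodes the blocks in order, and fails with probability at most $Le^{-\Omega(n)}=o(1)$. This proves (i).

\emph{The chain.} We make three definitions, by induction on $k$. A bit of block $k$ is \emph{spoiled} if it lies in a check of block $k$ that is assigned to a bad group; no bit of block $0$ is spoiled. A group is \emph{bad} if fewer than $pq/4$ of its bits are erased and unspoiled. Finally, $S_k$ is the set of erased, unspoiled bits in the groups of block $k$ that are not bad. For $k\ge1$, these definitions give:
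\begin{equation}\label{eq:dich}
\text{a check of block $k$ contains at least $pq/4$ bits of $S_{k-1}$, or no bit of }\textstyle\bigcup_lS_l.
\end{equation}

Suppose that at most a fraction $\phi$ of the groups of block $k-1$ are bad. Then block $k$ has at most $\phi\Delta n$ spoiled bits. Except with probability $e^{-\Omega(n)}$, it has at least $pn/2$ erased, unspoiled bits. The partition of block $k$ is independent of this set. By the Chernoff bound for sampling without replacement, each group is bad with probability at most $e^{-pq/16}\le\phi/2$. Exchanging two bits changes the number of bad groups by at most two. By the bounded differences inequality for random permutations, the fraction of bad groups exceeds $\phi$ with probability $e^{-\Omega(n)}$.

For small $\kappa$, a union bound shows that with probability $1-o(1)$ no block has more than a fraction $\phi$ of bad groups. Fix partitions for which this holds with probability $1-o(1)$ over the erasures.

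Let $D_k=\bigcup_{l\ge k}S_l$ and $K=\lfloor\phi L\rfloor$. By \eqref{eq:dich}, for $k\ge1$ a check containing one or two bits of $D_k$ belongs to block $k$ and to $Y(D_{k-1})$. So $D_0,\dots,D_K$ is a stopping chain with $Z=\emptyset$ and $M'\le n$. Moreover,
\begin{equation}\label{eq:rest}
|E\setminus D_K|\le\phi(\Delta+2)N.
\end{equation}
Choose $C$ so that $T\le2^{K/4}$. Then $F=o(1)$, and (ii) follows from Theorem~\ref{thm:chain}(ii). Part (iii) is proved in the appendix.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

On the erasure channel the LP relaxation is as strong as BP, but ADMM can be exponentially slower than BP on typical noise. For standard ensembles and the unbiased start, $T$ iterations give a gap to capacity of exactly the order $1/\log^2T$. The linear-time guarantee of~\cite{BLDR} for the objective value therefore cannot be upgraded to a general polynomial-time guarantee for decoding, even on random erasures that the LP corrects.

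Our results concern one solver and one channel, and they do not conflict with the experiments in~\cite{BLDR}. Two questions seem natural. Theorem~\ref{thm:chain} holds for every code, but Lemma~\ref{lem:area} is specific to standard ensembles. Does every parity-check matrix with at most $(p+\eps)N$ rows typically have a large stopping chain of depth $\eps^{-\Omega(1)}$? Also, Lemma~\ref{lem:two} relies on convexity, which the penalized decoder of~\cite{LD} gives up. Can that decoder approach capacity in polynomially many iterations?

\appendix
\section{The all-zeros start}

The zero start favors the all-zeros codeword, and the estimates no longer rest at $1/2$. We use instead that ADMM moves away from a nearly feasible point only slowly. Note that $x^1$ is zero on $E$.

\begin{lemma}\label{lem:drift}
Let $y\in[0,1]^N$ agree with $c$ outside $E$. Let $\zeta$ be the sum over $j$ of the $\ell_1$ distances from $P_jy$ to $\PP$. With the zero start, for $1\le t\le T$,
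\[
\|P(x^t-y)\|^2\le\|P(x^1-y)\|^2+2T^2\zeta.
\]
\end{lemma}
\begin{proof}
We have $v^1=Px^1$. For $s<T$ the entries of $u^s$ have absolute value at most $s+1\le T$. Since $z_j^s$ maximizes $\ip{u_j^s}{\cdot}$ over $\PP$, we get $\ip{u^s}{z^s-Py}\ge-T\zeta$. The point $Py$ lies in $\mathcal W$, so the computation in Lemma~\ref{lem:two} applies with $\tilde v=\tilde z=Py$ and $\tilde u=\tilde r=0$. It gives $\|v^{s+1}-Py\|^2\le\|v^s-Py\|^2+2T\zeta$. Finally, projection onto $\mathcal W$ is nonexpansive, so
\[
\|Px^{s+1}-Py\|^2\le\|z^s-u^s-Py\|^2=\|v^s-Py\|^2-4\ip{u^s}{z^s-Py}\le\|v^s-Py\|^2+4T\zeta.
\]
Combining these bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}(iii)]
Set $y_i=\sigma$ on $D_K$. On $S_k$ with $k<K$, choose $y_i\in[0,1]$ with $|y_i-c_i|=\sigma2^{k+1-K}$. Elsewhere set $y_i=c_i$.

Consider a check of block $k$ that meets $\bigcup_lS_l$. If $k\ge K$, then by \eqref{eq:dich} it has at least $1/\sigma$ coordinates with $\min(y_i,1-y_i)=\sigma$, so (P1) applies. If $1\le k<K$, its deviations from $c$ are at most twice the deviation on $S_{k-1}$, which occurs at least three times, so (P2) applies. Hence only checks of block $0$ can be violated, and $\zeta\le n\Delta2^{-K}$.

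All bits have degree at most $2q$. By Lemma~\ref{lem:drift} and \eqref{eq:rest},
\[
\|P(x^t-y)\|^2\le2q\big(\sigma^2+\phi(\Delta+2)\big)N+o(1).
\]
A bit of $D_K$ outside the last block has degree at least $pq/4$. If it has $x_i^t\ge1/2$, it contributes at least $pq/64$ to the left side. The claim now follows from \eqref{eq:consts} and \eqref{eq:rest}.
\end{proof}

For irregular ensembles we bound the degree-weighted distance to the codeword. We do not obtain a bound on the error rate after rounding.

\begin{proposition}\label{prop:zero}
For each $p\in(0,1)$ there is a constant $C$ with the following property. Let $\eps<1/C$, and consider an ensemble of design rate at least $1-p-\eps$ with $\PBP\le\eps$. With the zero start and $T\le\exp(\eps^{-1/2}/C)$,
\[
\liminf_{N\to\infty}\ \frac1N\,\E_{\mathrm{code}}\ \max_{c}\ \E_E\,\|P(x^T-c)\|_1\ \ge\ \frac{p(1-p)}{20}.
\]
Here the codeword $c$ is chosen before the erasures.
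\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:area} with $\phi=p(1-p)/32$. By Lemma~\ref{lem:stages}, $\E|E\setminus D_K|\le(\phi+o(1))N$. Given the code, call bit $i$ \emph{shallow} if $\Pr_E[i\in E\setminus D_K]>p/8$. The expected number of shallow bits is at most $((1-p)/4+o(1))N$. So the codewords that vanish on all shallow bits form a subcode of expected dimension at least $(1-p)N/2$. Let $c$ be a word of this subcode whose weight is at least its dimension.

For $i\in E$ let $s_i=\frac23\,2^{k-K}$, where $k\le K$ is largest with $i\in D_k$. Let $s_i=0$ otherwise, and define $y\in[0,1]^N$ by $|y_i-c_i|=s_i$. Take a check outside $Z$ that meets $E$, and let $D_k$ be the last set of the chain that it meets. If it meets $D_k$ twice, or if $k\ge1$, then (P2) and the chain property show that it is satisfied. Otherwise it contributes at most $2^{-K}$ to $\zeta$. The degrees in the ensemble are bounded, so with long enough stages we have $\E\zeta\le2^{1-K}N$.

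Put $e_i=|x_i^T-c_i|$. Lemma~\ref{lem:drift} says that $\sum_id_i(e_i-s_i)^2\le\sum_{i\in E}d_i(c_i-s_i)^2+2T^2\zeta$. Expanding the squares,
\[
\frac43\sum_id_ie_i\ge2\sum_id_ie_is_i\ge\sum_{i\in E}d_ic_i(2s_i-1)-2T^2\zeta.
\]
The factor $2s_i-1$ equals $1/3$ on $D_K$ and is at least $-1$ elsewhere. Each bit with $c_i=1$ therefore contributes at least $\frac13\cdot\frac{7p}8-\frac p8=\frac p6$ in expectation. Hence $\E\sum_id_ie_i\ge p(1-p)N/16-3T^22^{-K}N$, which proves the claim for $T\le2^{K/4}$ and small $\eps$.
\end{proof}

\end{document}
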